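\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\VV}{\mathscr{V}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\up}{\overline{\lambda}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\title{\bf Efficient causal estimation of the intervention-specific expected
number of recurrent events without strong positivity and without models for
treatment or censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In studies of recurrent events, subjects with many events are often the most
likely to drop out. Rytgaard and van der Laan showed that the
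intervention-specific expected number of events can be estimated efficiently
when the event, death, censoring and treatment mechanisms all have finite
sectional variation norm and the inverse probability weights are bounded. In
this work we remove the smoothness conditions on treatment and censoring and
the bound on the weights. We construct an estimator that is asymptotically
linear and efficient whenever the efficiency bound is finite, a condition
without which no regular estimator exists. When the bound is infinite, the
same estimator converges at an explicit rate that is optimal up to a constant
under our entropy assumption. The main step is a repeatedly reweighted highly
adaptive lasso that is accurate under the post-intervention distribution,
although the density ratio is unknown and unbounded. As an illustration, if
the censoring intensity grows as the $q$th power of the number of past
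events, efficient estimation is possible for $1<q<2$, where the usual
influence curve has infinite variance, and the minimax rate is
$n^{-1/q+o(1)}$ for $q\ge2$.
\end{abstract}

\section{Introduction}

Hospital admissions, infections and exacerbations of chronic disease can
happen repeatedly to one patient, and a natural summary of a treatment is the
expected number of such events before a fixed time. Estimation must account
for confounding, for death, and for censoring that depends on the events
already experienced. Such censoring is hard to model. It also threatens
positivity: if every event raises the rate of dropout, the probability of
remaining under observation need not be bounded away from zero. In this work
we determine how much has to be assumed about treatment and censoring for
efficient estimation to be possible.

The marginal mean was estimated under independent censoring by \citet{CL97},
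and \citet{Mil04} used inverse weighting to allow dependent censoring.
Efficiency theory under restrictions on the censoring was developed by
\citet{CS22} and \citet{Baer23}. Building on \citet{RGL22}, \citet{RL24} let
all intensities depend on the event history and proposed a targeted maximum
likelihood estimator (TMLE) based on the highly adaptive lasso
\citep[HAL;][]{vdL17}. Their main result (their Section 4.3) is that this
estimator is asymptotically linear and efficient. It assumes that all four
nuisance parameters have finite sectional variation norm, and that the
probability of receiving a given treatment and remaining uncensored is bounded
away from zero. Later doubly robust proposals for recurrent events and
multistate processes \citep{ZCW26,MLR26} also proceed by estimating inverse
probability weights.

More is known for functionals that are linear in a regression function.
Root-$n$ estimation can fail under weak overlap \citep{KT10}, but
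\citet{HW21} showed that balancing weights give efficiency as soon as the
Riesz representer is square integrable. \citet{Mou23} obtained optimal rates
without overlap for kernel classes. Truncated doubly robust estimators under
weak overlap are analyzed by \citet{MW24} and \citet{Dorn25}, under conditions
on the accuracy of the nuisance estimators. The work closest to ours is
\citet{Pham24}, who extend the method of \citet{HW21} to survival curves in
discrete time with censoring that depends on baseline variables. They need
only a second moment of the weights, and take an $o_P(n^{-1/4})$ rate for the
hazard estimator as a hypothesis.

A rate of this kind is the real obstacle in our problem. The target parameter
is nonlinear in the intensities, and its quadratic remainder is measured under
the post-intervention distribution, whereas the intensities are learned under
the observed one. The squared error of HAL under the observed distribution is
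about $n^{-2/3}$ \citep{Mun24}. With only a second moment of the density
ratio, the Cauchy--Schwarz inequality turns this into about $n^{-1/3}$, and
$o(n^{-1/2})$ is required. Truncated importance weighting, as in
\citet{MPW23}, needs the ratio, which here is an unknown measurable function.
There is also no room to lose a logarithmic factor.

Our estimator has two components. The first, which is the main new
construction, is an initial estimator that attains the required rate under the
second moment condition alone. It shrinks a pointwise band around each
intensity by refitting HAL on fresh subjects with the squared width of the
band as weight. Concentrating on the region where plausible fits disagree is
an idea from active learning \citep{CAL94}, and related localization arguments
remove logarithmic factors in classification \citep{Han16}. The second
component adapts the balancing weights of \citet{HW21} and \citet{Pham24} to
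continuous time and to an unknown degree of overlap.

The remaining sections are arranged as follows. Sections \ref{sec:setting} and
\ref{sec:target} introduce the model and the target parameter. Section
\ref{sec:eff} gives the efficiency bound and the main theorems. Sections
\ref{sec:balance} and \ref{sec:pilot} define the estimator, Section
\ref{sec:ex} works out two examples, and Section \ref{sec:disc} discusses
limitations. All proofs are in the Supplementary Material that follows the
discussion.

\section{Setting and notation}\label{sec:setting}

We observe independent copies $O_1,\dots,O_n$ of $O\sim P_0$. Here $O$
consists of covariates $L\in\R^d$ with distribution $\mu_0$, a treatment $A$
in a finite set, and a multivariate counting process $(N^y,N^d,N^c)$ on
$[0,\tau]$ that records recurrent events, death and censoring. Follow-up ends
at the time $T^{\mathrm{end}}$ of death or censoring, and
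$Y_t=\1\{T^{\mathrm{end}}\ge t\}$. The number of events is not bounded. As in
\citet[Section 6]{RL24}, let $\rho$ be a fixed measurable summary of the past
of $N^y$, and put
\[
X_t=\big(t,\rho(\bar N^y(t-)),A,L\big)\in\mathcal X,
\]
with $\mathcal X$ a standard Borel space. We do not require $X_t$ to be
Markov. For $x=y,d$, the process $N^x$ has intensity $Y_t\lambda_0^x(X_t)$ in
the observed filtration, and $M^x(dt)=N^x(dt)-Y_t\lambda_0^x(X_t)dt$. The
treatment and censoring mechanism $G_0=(\pi_0,\Lambda_0^c)$ is
\emph{unrestricted}. In particular, $\Lambda^c_0$ may depend on the whole
history and may have atoms. We write $Qg=\int g\,dQ$ for any measure $Q$.

\begin{assumption}\label{as:ent}
Both $\lambda_0^y$ and $\lambda_0^d$ belong to a known class $\FF$ of
measurable functions $\mathcal X\to[b,B]$, where $0<b<B<\infty$. Every member
of $\FF$ is a pointwise limit of a sequence from a fixed countable subclass.
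For some $H<\infty$ and a known $\alpha\in(0,2)$, the covering numbers satisfy
$\log N(\eps,\FF,L_2(Q))\le H\eps^{-\alpha}$ for all $\eps>0$ and all
probability measures $Q$.
\end{assumption}

Let $\mathcal M$ be the set of all distributions satisfying Assumption
\ref{as:ent}. Outside Section \ref{sec:ex}, $C$ denotes a constant that
depends only on $(b,B,\tau,H,\alpha)$ and on any subscripts.

The HAL model is a special case. Take $\mathcal X=\R^{d'}$. For
$f(z)=\int\1\{s\le z\}\,\mathfrak m(ds)$, with $\mathfrak m$ a finite signed
measure on $[-\infty,\infty)^{d'}$, the sectional variation norm $\|f\|_v$ is
the total variation of $\mathfrak m$. The HAL class is
\[
\FF_{\mathrm{HAL}}=\{e^f:\|f\|_v\le\mathscr M\}.
\]
Orthants form a VC class, and the closed symmetric convex hull of a bounded VC
class satisfies the entropy bound with some $\alpha<2$ determined by the VC
index \citep[Theorems 2.6.7 and 2.6.9]{VW96}. Rounding $s$ down to a grid and
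using rational masses gives the countable subclass. Hence $\FF_{\mathrm{HAL}}$
has the properties in Assumption \ref{as:ent}. A product of orthant indicators
is an orthant indicator, so we also have
\begin{equation}\label{eq:alg}
\|fg\|_v\le\|f\|_v\|g\|_v,\qquad
\|\log(1+g)\|_v\le-\log(1-\|g\|_v)\quad\text{if }\|g\|_v<1 .
\end{equation}

\section{Target parameter}\label{sec:target}

Fix a treatment rule $\pi^*$. For measurable
$\lambda=(\lambda^y,\lambda^d):\mathcal X\to[b,B]^2$, let $\EE^\lambda_\ell$
denote expectation when $L=\ell$, $A\sim\pi^*(\cdot\mid\ell)$, there is no
censoring, and the intensities are $Y_t\lambda^x(X_t)$. Put
$\EE^\lambda=\int\EE^\lambda_\ell\,d\mu_0(\ell)$. On expectations and
measures, a superscript $*$ stands for $\lambda_0$. The target parameter is
given by the g-computation formula \citep{Rob86},
\[
\Psi(P_0)=\EE^*[N^y(\tau)]=\mu_0\psi^{\lambda_0},\qquad
\psi^\lambda(\ell)=\EE_\ell^\lambda[N^y(\tau)].
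\]
Conditions for its causal interpretation are discussed by \citet{RL24}.

We measure overlap by comparing the time spent at risk in each state with and
without the intervention. Define measures on $\mathcal X$ by
\[
\nu_tg=\EE_{P_0}[Y_tg(X_t)],\qquad \nu^\lambda_tg=\EE^\lambda[Y_tg(X_t)].
\]
Dropping the index $t$ from a measure means integrating over $t\in[0,\tau]$.
Let $w=d\nu^*/d\nu$, with $w=\infty$ on a $\nu$-null set that carries the
singular part of $\nu^*$. Thus $\nu^*w<\infty$ means that $\nu^*\ll\nu$ and
$\nu w^2<\infty$. Our rate of convergence is
\begin{equation}\label{eq:rn}
r_n=r_n(P_0)=\sup\{\nu^*g:\ 0\le g\le1,\ n\,\nu g^2\le1\},
\end{equation}
a modulus of continuity in the sense of \citet{DL91}. It is determined up to a
factor of two by the distribution of $w$.

\begin{lemma}\label{lem:rate}
We have $r_n\ge n^{-1/2}/C$. For every $W<\infty$,
\begin{equation}\label{eq:trunc}
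r_n\le\nu^*(w>W)+\big\{n^{-1}\nu(w^2\1\{w\le W\})\big\}^{1/2},
\end{equation}
and at $W_n=nr_n$ each term on the right is at most $r_n$. The function
$g_n=\min(1,w/W_n)$ satisfies $n\,\nu g_n^2\le1$ and $\nu^*g_n\ge r_n/3$.
\end{lemma}

In particular $r_n\to0$ if $\nu^*\ll\nu$, and $r_n\asymp n^{-1/2}$ if
$\nu^*w<\infty$.

\section{Nonparametric efficient estimation}\label{sec:eff}

Section \ref{sec:eic} identifies the efficiency bound, Section \ref{sec:rem}
bounds the second-order remainder, and Section \ref{sec:inf} states the main
results. For statements about efficiency we need $\lambda_0$ to lie in the
interior of the model.

\begin{assumption}\label{as:int}
There is a linear space $\mathcal T$ of bounded functions, dense in
$L_2(\nu+\nu^*)$, such that for each $g\in\mathcal T$ and $x=y,d$ we have
$\lambda_0^x(1+\eps g)\in\FF$ for all sufficiently small $|\eps|$.
\end{assumption}

By \eqref{eq:alg}, this holds in the HAL model whenever
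$\|\log\lambda_0^x\|_v<\mathscr M$ for $x=y,d$, with
$\mathcal T=\{g:\|g\|_v<\infty\}$.

\subsection{Efficient influence curve}\label{sec:eic}

Let $V_t^\lambda$ be the expected number of events in $(t,\tau]$, under
$\lambda$ and without censoring, for a subject who is alive at $t$ and has the
history observed before $t$. Let $V_t^{\lambda,+}$ be the same quantity with
an event added at $t$. Both lie in $[0,B\tau]$. The clever covariates of
\citet{RL24} are $h_t^{y,\lambda}=1+V_t^{\lambda,+}-V_t^\lambda$ and
$h_t^{d,\lambda}=-V_t^\lambda$, so that
\begin{equation}\label{eq:h}
|h_t^{x,\lambda}|\le1+B\tau,\qquad h_t^{y,\lambda}-h_t^{d,\lambda}\ge1 .
\end{equation}
Define signed measures by
$\eta_t^{x,\lambda}g=\EE^\lambda[Y_th_t^{x,\lambda}g(X_t)]$. On $\{w<\infty\}$
put $\gamma^x=w\,d\eta^{x,*}/d\nu^*$, and note that $|\gamma^x|\le Cw$ and
$\gamma^y-\gamma^d\ge w$. Regularity and efficiency refer to the submodels
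$d\mu_\eps=(1+\eps k)d\mu_0$ and $\lambda^x_\eps=\lambda_0^x(1+\eps g^x)$,
with $k$ bounded and centered and $g^x\in\mathcal T$, together with smooth
submodels for $G$.

\begin{prop}\label{prop:eic}
Let Assumptions \ref{as:ent} and \ref{as:int} hold. If $\nu^*w<\infty$, the
efficient influence curve is
\begin{equation}\label{eq:eic}
\phi(O)=\psi^{\lambda_0}(L)-\Psi(P_0)
+\sum_{x=y,d}\int_0^\tau\gamma^x(X_t)\,M^x(dt),
\end{equation}
and $0<P_0\phi^2<\infty$. If $\nu^*w=\infty$, no estimator is regular at
$P_0$, even when $\mu_0$ and $G_0$ are known.
\end{prop}

\paragraph{Remark on the full-history weights.}
The influence curve $\phi^*$ of \citet{RL24} has
$w_t^{\mathrm{full}}h_t^{x,\lambda_0}$ in place of $\gamma^x(X_t)$, where
\[
w_t^{\mathrm{full}}=\frac{\pi^*(A\mid L)}
{\pi_0(A\mid L)\prod_{s<t}\{1-\Lambda_0^c(ds)\}}.
\]
When the denominator is positive for every history, inverse weighting shows
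that $\gamma^x(X_t)=\EE_{P_0}[w_t^{\mathrm{full}}h_t^{x,\lambda_0}\mid
X_t,Y_t=1]$. Consequently
\[
P_0(\phi^*)^2-P_0\phi^2=\sum_x\EE_{P_0}\int_0^\tau Y_t\lambda_0^x(X_t)
\{w_t^{\mathrm{full}}h_t^{x,\lambda_0}-\gamma^x(X_t)\}^2dt\ \ge0 .
\]
The two curves agree if $\rho$ retains the whole history. Otherwise $\phi$
exploits the restriction expressed by $\rho$, as marginal density ratios do in
Markov decision processes \citep{KU20}.

\subsection{Second-order remainder}\label{sec:rem}

The next lemma compares two post-intervention distributions. It does not
involve $G_0$.

\begin{lemma}\label{lem:pert}
Let $\lambda,\lambda':\mathcal X\to[b,B]^2$ be measurable and put
$D^2=\nu^\lambda|\lambda'-\lambda|^2$. The following statements hold, also
when $\mu_0$ is replaced by any measure of mass at most one.
\begin{enumerate}
\item[(a)] $\EE^{\lambda'}N^y(\tau)-\EE^\lambda N^y(\tau)
=\sum_x\EE^{\lambda'}\int_0^\tau
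Y_th_t^{x,\lambda}(\lambda'^x-\lambda^x)(X_t)dt$.
\item[(b)] $|\EE^{\lambda'}\Xi-\EE^\lambda\Xi|\le CD(\EE^\lambda\Xi^2)^{1/2}$
for every square integrable $\Xi=\Xi(O)$.
\item[(c)] For $0\le g\le1$, $T\ge2$ and $p\ge1$, we have
$\nu^{\lambda'}g\le T\nu^\lambda g+C_pT^{-p}D^2$. In particular
$\nu^{\lambda'}|\lambda'-\lambda|^2\le CD^2$, so that $D$ changes by at most a
constant factor when $\lambda$ and $\lambda'$ are interchanged.
\item[(d)] $\sum_x\EE^\lambda\int_0^\tau
Y_t(h_t^{x,\lambda'}-h_t^{x,\lambda})^2dt\le CD^2$.
\item[(e)] $|\EE^{\lambda'}N^y(\tau)-\EE^\lambda N^y(\tau)
-\sum_x\eta^{x,\lambda}(\lambda'^x-\lambda^x)|\le CD^2$.
\end{enumerate}
\end{lemma}

By (c) and (e), linearizing the target at an initial estimator $\hat\lambda$
leaves a remainder of order $\nu^*|\hat\lambda-\lambda_0|^2$. The initial
estimator of Section \ref{sec:pilot} is designed for this loss.

\subsection{Inference for the proposed estimator}\label{sec:inf}

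The estimator $\hat\psi_n$ and the variance estimator $\hat\sigma_n^2$ are
defined in Sections \ref{sec:balance} and \ref{sec:pilot}. They use the class
$\FF$ and no information about $G_0$, $w$ or $r_n$.

\begin{thm}\label{thm:main}
Let Assumption \ref{as:ent} hold.
\begin{enumerate}
\item[(i)] For every $\eps>0$, every $n$ and every $P_0\in\mathcal M$,
\[
\Pr\big\{|\hat\psi_n-\Psi(P_0)|>C_\eps\,r_n(P_0)\big\}\le\eps .
\]
\item[(ii)] If Assumption \ref{as:int} holds and $\nu^*w<\infty$, then
\[
\hat\psi_n-\Psi(P_0)=\frac1n\sum_{i=1}^n\phi(O_i)+o_P(n^{-1/2}),
\qquad\hat\sigma_n^2\to P_0\phi^2\ \text{in probability}.
\]
Hence $\hat\psi_n$ is regular and efficient, and
$\sqrt n\{\hat\psi_n-\Psi(P_0)\}/\hat\sigma_n$ is asymptotically standard
normal.
\end{enumerate}
\end{thm}

Strong positivity implies that $w$ is bounded, so (ii) covers the HAL model of
\citet{RL24}, with an asymptotic variance that is never larger than theirs. By
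Proposition \ref{prop:eic}, the remaining condition on $G_0$ cannot be
weakened: at interior points, $\hat\psi_n$ is efficient whenever any regular
estimator exists. The next result shows that (i) is sharp as well.

\begin{thm}\label{thm:lower}
Let $P_0\in\mathcal M$, $0\le g\le1$ and $n\,\nu g^2\le1$. Let
$0<c\le\sqrt b/2$ be such that $\lambda'=(\lambda_0^y+cg,\lambda_0^d-cg)$
takes values in $[b,B]^2$, and let $P'$ be the distribution given by
$(\mu_0,\lambda',G_0)$. Every estimator $\tilde\psi_n$ satisfies
\[
\max_{P\in\{P_0,P'\}}P^n\big\{|\tilde\psi_n-\Psi(P)|\ge c\,\nu^*g/2\big\}
\ge1/4 .
\]
For $g=g_n$ the threshold is at least $c\,r_n(P_0)/6$.
\end{thm}

The functions $\min(1,w/W)$, $W>0$, are ordered pointwise, so their $L_2(Q)$
covering numbers are at most $1+\eps^{-2}$. Adding the corresponding
alternatives to $\FF$ therefore changes only the constant $H$. In this sense
the rate $r_n(P_0)$ cannot be improved under Assumption \ref{as:ent} at any
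$P_0$ whose intensities stay away from $b$ and $B$, even if $G_0$ is known. In
the HAL model with $\|\log\lambda_0^x\|_v<\mathscr M$, nothing has to be added
when $\|g\|_v\le2$. Indeed $\|cg/\lambda_0^x\|_v\le2ce^{\mathscr M}$, so
\eqref{eq:alg} gives $P'\in\mathcal M$ for a small $c$ that does not depend on
$g$ or $n$.

\section{Bias correction with predictable balancing weights}
\label{sec:balance}

Draw independent uniform variables $U_1,\dots,U_n$ on $(0,1)$, independently
of the data, and let $S=\{i:U_i\le1/2\}$. For a set $S'$ of subjects, a
subscript $S'$ on $\EE^\lambda$, $\nu$, $\nu^\lambda$ or $\eta^{x,\lambda}$
means that $\mu_0$ is replaced by the measure with mass $1/n$ at each $L_i$,
$i\in S'$. A subscript $\ell$ means that it is replaced by the point mass at
$\ell$.

Let $\hat\lambda:\mathcal X\to[b,B]^2$ be the initial estimator of Section
\ref{sec:pilot}. It is measurable with respect to
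\[
\mathcal G=\sigma\{(L_i,U_i)_{i\le n},\ (O_i)_{i\notin S}\}.
\]
The measures $\hat\nu_t=\nu_{S,t}^{\hat\lambda}$ and
$\hat\eta_t^x=\eta_{S,t}^{x,\hat\lambda}$ are obtained from $\hat\lambda$ by
g-computation. The correction has three steps.

\emph{1. Weights.} For $x=y,d$ write $\delta_f=f-\hat\lambda^x$, and define
the imbalance of $u\in\R^S$ at time $t$ by
\begin{equation}\label{eq:imb}
I_t^x(u)=\sup_{f\in\FF}\bigg[\,\Big|\frac1n\sum_{i\in S}
u_iY_{i,t}\delta_f(X_{i,t})-\hat\eta_t^x\delta_f\Big|
-\hat\nu_t\delta_f^2\bigg]_+ .
\end{equation}
The subtracted term discounts imbalance that is no larger than the
second-order remainder. For $r>0$, let $u^{x,r}(t)$ minimize
$I_t^x(u)+(n^2r)^{-1}\sum_{i\in S}u_i^2$.

\emph{2. Tuning.} Let $\Gamma(r)$ be the minimal value, integrated over $t$
and summed over $x$. Let $\hat r$ be the smallest
$r\in\{2^kn^{-1/2}:k=0,1,\dots\}$ with $\Gamma(r)\le r$. It exists because
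$I^x_t(0)\le C$.

\emph{3. Correction.} Put
\[
\hat\psi_S=\frac1n\sum_{i\in S}\bigg[\psi^{\hat\lambda}(L_i)+\sum_x\int_0^\tau
u_i^{x,\hat r}(t)\{N_i^x(dt)-Y_{i,t}\hat\lambda^x(X_{i,t})dt\}\bigg].
\]
Run the whole procedure a second time with $1-U_i$ in place of $U_i$, and let
$\hat\psi_n$ be the sum of the two results. Let $\hat\sigma_n^2$ be the sum
over the two runs of
\[
\frac1n\sum_{i\in S}\bigg[\{\psi^{\hat\lambda}(L_i)-\hat\psi_n\}^2
+\sum_x\int_0^\tau u_i^{x,\hat r}(t)^2N_i^x(dt)\bigg].
\]

The criterion in Step 1 is continuous, strictly convex and coercive. Its
minimizer is therefore unique and measurable, is bounded for fixed $n$ and
$r$, and vanishes for subjects not at risk. It depends only on $t$,
$\mathcal G$ and $(Y_{i,t},X_{i,t})_{i\in S}$. So for each fixed $r$ the
weights are predictable in the filtration generated by $\mathcal G$ and the
histories of the subjects in $S$. In this filtration the $M_i^x$, $i\in S$,
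are orthogonal martingales.

\section{Initial estimation by reweighted highly adaptive lasso}
\label{sec:pilot}

Put $\kappa=(2-\alpha)/80$ and fix $m_*\ge2$ with
$\sum_{i\ge0}m_*^{-\kappa(1+\kappa i)}\le1/2$. Define
\[
m_0=n,\quad m_{j+1}=m_j^{1-\kappa},\qquad
a_0=1,\quad a_{j+1}=a_j(1-m_j^{-\kappa}),\qquad S_j=\{i:U_i\le a_j\},
\]
and let $J$ be the first index with $m_J<m_*$, so that $J=O(\log\log n)$. For
$i\le j<J$ we have $m_i\ge m_j^{1+\kappa(j-i)}$. This gives $a_J\ge1/2$, hence
$S\subset S_J$, and also
\begin{equation}\label{eq:sum}
\sum_{i\le j}m_i^{-p}\le C_p\,m_j^{-p}\qquad(p>0,\ j<J).
\end{equation}

For each $x$ we maintain a set $\VV_j^x\subset\FF$ of candidates and a
pointwise band $[\lo_j^x,\up_j^x]$, starting from $\FF$ and $[b,B]$. We omit
$x$ when it is fixed. Let $[f]_j$ be $f$ clipped to band $j$, and let
$\omega_j=(\up_j-\lo_j)^2/B^2\le1$. For $j=0,\dots,J-1$, carry out the
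following two steps for both values of $x$.

\emph{1. Weighted fit.} Compute the weighted log-likelihood loss on fresh
subjects,
\[
\mathscr L_j(f)=\sum_{i\in S_j\setminus S_{j+1}}\int_0^\tau\omega_j(X_{i,t})
\{Y_{i,t}f(X_{i,t})dt-\log f(X_{i,t})N_i^x(dt)\},
\]
and keep its near minimizers,
\[
\VV_{j+1}=\Big\{f\in\VV_j:\ \mathscr L_j(f)<\inf_{\VV_j}\mathscr L_j
+2m_j^{1/2-4\kappa}\Big\}.
\]

\emph{2. New band.} Let $\tilde\nu_j=\nu_{S_j}^{\lo_j}$, where
$\lo_j=(\lo_j^y,\lo_j^d)$, and let $K_j=\lceil m_j^{1/2+\kappa}\rceil$. Choose
$f_1\in\VV_{j+1}$. For $k=1,\dots,K_j$, put
\[
d_k(f)=\tilde\nu_j\Big\{\operatorname{dist}^2\Big([f]_j,\
\big[\min_{l\le k}[f_l]_j,\ \max_{l\le k}[f_l]_j\big]\Big)\Big\},
\]
with the distance taken pointwise, and choose $f_{k+1}\in\VV_{j+1}$ with
$d_k(f_{k+1})\ge\frac12\sup_{\VV_{j+1}}d_k$. Band $j+1$ runs from the
pointwise minimum to the pointwise maximum of $[f_1]_j,\dots,[f_{K_j+1}]_j$.

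The bands are nested, and we set $\hat\lambda=\lo_J$. All functionals of $f$
used here and below are continuous under bounded pointwise convergence.
Suprema and choices can thus be restricted to the countable subclass, and
taking the first admissible member makes the procedure measurable.

The number $K_j$ serves two purposes. It is small enough for the new band to
be narrow under the observed distribution, which reduces the noise in the next
fit. It is large enough for $\lambda_0$ to lie close to the new band under the
post-intervention distribution.

\begin{prop}\label{prop:pilot}
Let Assumption \ref{as:ent} hold and put
$\Delta^2=\nu_S^*|\hat\lambda-\lambda_0|^2$. Then
$\Pr(\Delta^2>C_\eps r_n)\le\eps$ for all $\eps>0$ and all $n$. If
$\nu^*w<\infty$, then $\Delta^2=o_P(n^{-1/2})$.
\end{prop}

\section{Examples}\label{sec:ex}

Both examples use the HAL model with $\|\log\lambda_0^x\|_v<\mathscr M$, a
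binary treatment, and the rule that treats everyone. In this section,
constants may depend on the parameters of the example.

\emph{1. Weak treatment overlap.} Let $L$ be uniform on $(0,1)$, let
$\pi_0(1\mid L)=L^{1/\theta}$ with $\theta>0$, and suppose there is no
censoring. Then $w=\1\{A=1\}L^{-1/\theta}$. The estimator is efficient for
$\theta>1$. Lemma \ref{lem:rate} gives $r_n\asymp(n^{-1}\log n)^{1/2}$ for
$\theta=1$ and $r_n\asymp n^{-\theta/(1+\theta)}$ for $\theta<1$. The function
$g_n$ is an indicator times a monotone function of $L$, and $\|g_n\|_v\le2$.
These rates are therefore minimax, up to constants, in the HAL model with this
$\mu_0$ and $G_0$.

\emph{2. Censoring driven by the number of events.} Let $\rho=N^y(t-)$, and
let $\pi_0(1\mid L)$ be bounded away from zero. Suppose that, while at risk,
the censoring intensity lies between two positive multiples of
$\{1+N^y(t-)\}^q$, where $q>1$. It may otherwise depend on the history in any
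way.

Strong positivity fails, and $\phi^*$ has infinite variance. To see this, note
that $P_0(\phi^*)^2\ge(b/2)\,\EE^*\int Y_tw_t^{\mathrm{full}}dt$ by
\eqref{eq:h}. Survivors with $k$ events before time $\tau/3$ contribute at
least $c^{k+1}\exp(ck^q)/k!$ for some $c>0$, and this is unbounded in $k$.

The marginal ratio $w$ is much smaller. Integrating the density of the event
times gives
\[
e^{-2B\tau}\frac{(bt)^k}{k!}\le\nu^*_{\ell,t}(\rho=k)\le\frac{(Bt)^k}{k!},
\qquad \nu_{\ell,t}(\rho=k,A=1)\ge\frac{c^{k+1}t^k}{(k!)^q}.
\]
For the last bound, keep only the paths that spend time at most
$tj^{-q}/\sum_{l\ge1}l^{-q}$ with exactly $j$ events, for $j=1,\dots,k$. Their
cumulative censoring intensity at $t$ is at most $C(k+1)$. It follows that
$w\le C^{k+1}(k!)^{q-1}$ on $\{\rho=k\}$, and
\[
\nu^*(w\1\{\rho=k\})\le C^{k+1}(k!)^{q-2}.
\]
For $1<q<2$ this is summable, so $\hat\psi_n$ is root-$n$ consistent and
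efficient.

Now let $q\ge2$. A subject with $j$ events has another one before censoring
with probability at most $C(1+j)^{-q}$, so
$\nu(\rho\ge k)\le C^{k+1}(k!)^{-q}$. Take the smallest $k$ for which this
bound is at most $1/n$. Then $k!=n^{1/q+o(1)}$ and $C^k=n^{o(1)}$. The
definition of $r_n$, and the Cauchy--Schwarz inequality on $\{\rho<k\}$, give
\[
\nu^*(\rho\ge k)\le r_n\le\nu^*(\rho\ge k)
+\Big\{n^{-1}\sum_{j<k}C^{j+1}(j!)^{q-2}\Big\}^{1/2},
\]
and both sides are $n^{-1/q+o(1)}$. Theorem \ref{thm:lower} with
$g=\1\{\rho\ge k\}$, which has $\|g\|_v=1$, shows that this is the minimax
rate in the HAL model.

\section{Discussion}\label{sec:disc}

Once the event and death intensities lie in a HAL class, efficient inference
for the intervention-specific expected number of recurrent events requires
nothing of treatment and censoring beyond a finite efficiency bound. When the
bound is infinite, the same procedure adapts to the available overlap.

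Some limits of the result should be kept in mind. Our estimator is a one-step
correction and not a substitution estimator, and we make no claim about the
original TMLE under the weaker conditions. Since $G_0$ is never modeled, there
is no protection against $\lambda_0^x\notin\FF$. In particular, the summary
$\rho$ and the bound $\mathscr M$ are inputs. The constants in Section
\ref{sec:pilot} were chosen to make the proof simple, and we have not studied
computation or finite-sample performance. When $\nu^*w=\infty$ we obtain a
rate but no confidence interval. Finally, if $\nu^*w=\infty$ and $w$
oscillates strongly, interpolation within a particular class $\FF$ may allow a
faster rate than $r_n$. We leave the exact rate for each pair $(\FF,G_0)$
open.

\appendix
\section*{Supplementary Material}

\section{Proofs of Lemmas \ref{lem:rate} and \ref{lem:pert}}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
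The constant $g=\{n(1+\tau)\}^{-1/2}$ is admissible in \eqref{eq:rn}, and
$\nu^*1\ge\tau e^{-B\tau}$. This gives the lower bound on $r_n$. Inequality
\eqref{eq:trunc} is the Cauchy--Schwarz inequality on $\{w\le W\}$.

Put $s^2=n\,\nu g_n^2$. Since $w\ge W_ng_n$ and $g_n/\max(1,s)$ is admissible,
\[
r_ns^2=W_n\nu g_n^2\le\nu^*g_n\le r_n\max(1,s).
\]
Hence $s\le1$. Therefore $\nu^*(w>W_n)\le\nu^*g_n\le r_n$ and
$\nu(w^2\1\{w\le W_n\})\le W_n\nu^*g_n\le nr_n^2$. Inserting these bounds in
\eqref{eq:trunc} gives $r_n\le\nu^*g_n+(r_n\nu^*g_n)^{1/2}$, which forces
$\nu^*g_n\ge r_n/3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
The count $N^y(\tau)$ is stochastically dominated by a Poisson variable with
mean $B\tau$, so all moments below are finite.

(a) Conditioning on the next jump shows that, for a fixed history,
$V_t^\lambda$ is absolutely continuous in $t$, with derivative
$(\lambda^y+\lambda^d)V_t^\lambda-\lambda^y(1+V_t^{\lambda,+})
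=-\sum_x\lambda^xh_t^{x,\lambda}$. The process
$N^y(t)+\{1-N^d(t)\}V^\lambda_{t+}$ jumps by $h_t^{x,\lambda}$ at a jump of
$N^x$, and ends at $N^y(\tau)$. So on every uncensored path,
\begin{equation}\label{eq:path}
N^y(\tau)=V_0^\lambda+\sum_x\int_0^\tau h_t^{x,\lambda}
\{N^x(dt)-Y_t\lambda^x(X_t)dt\}.
\end{equation}
Take the expectation under $\lambda'$.

(b) Let $Z_t$ be the likelihood ratio process of $\lambda'$ with respect to
$\lambda$. Under $\lambda$ it is a martingale that starts at $1$ and is
bounded by $C^{1+N^y(\tau)}$. At a jump of $N^x$ it is multiplied by
$(\lambda'^x/\lambda^x)(X_t)$. For an integer $k\ge1$ let
$\varphi(z)=(z-1)^2+(z-1)^{2k}$. By Taylor's formula, the compensator of
$\varphi(Z_t)$ has density at most
\[
C_kY_t|\lambda'-\lambda|^2(X_t)\,Z_{t-}^2(1+Z_{t-}^{2k-2})
\le C_k\{Y_t|\lambda'-\lambda|^2(X_t)+\varphi(Z_{t-})\}.
\]
Gronwall's inequality gives $\EE^\lambda\varphi(Z_\tau)\le C_kD^2$. Now apply
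the Cauchy--Schwarz inequality to $\EE^\lambda[(Z_\tau-1)\Xi]$.

(c) We have
$\nu^{\lambda'}g\le T\nu^\lambda g+\tau\EE^\lambda[Z_\tau\1\{Z_\tau>T\}]$ and
$z\1\{z>T\}\le C_kT^{1-2k}\varphi(z)$. Take $2k-1\ge p$. For the last claim,
take $T=2$ and $g=|\lambda'-\lambda|^2/(2B^2)$.

(d) Subtracting \eqref{eq:path} from its version for $\lambda'$ gives
\begin{multline*}
V_0^{\lambda'}-V_0^\lambda+\sum_x\int_0^\tau
(h_t^{x,\lambda'}-h_t^{x,\lambda})\{N^x(dt)-Y_t\lambda^x(X_t)dt\}\\
=\sum_x\int_0^\tau Y_th_t^{x,\lambda'}(\lambda'^x-\lambda^x)(X_t)dt.
\end{multline*}
Under $\lambda$ the right side has second moment at most $CD^2$, and the
baseline term and the two integrals on the left are orthogonal. The martingale
isometry and $\lambda^x\ge b$ give the claim.

(e) Combine (a) with (b) for
$\Xi=\sum_x\int_0^\tau Y_th_t^{x,\lambda}(\lambda'^x-\lambda^x)(X_t)dt$.
\end{proof}

\section{A maximal inequality}

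\begin{lemma}\label{lem:max}
Let $(z_i,\xi_i)$ be finitely many independent pairs, where $z_i$ is a random
function on $\FF$ and $\xi_i$ is a random finite measure on $\mathcal X$ such
that
\[
|z_i(f)|\le\xi_i1,\qquad|z_i(f)-z_i(f')|\le\xi_i|f-f'|.
\]
Put $Z=\sum_iz_i$, and suppose that $\sum_i\EE(\xi_i1)^2\le v$.
\begin{enumerate}
\item[(a)] We have $\EE\sup_\FF|Z-\EE Z|^2\le Cv$.
\item[(b)] Suppose also that $v\ge1$, that $\sum_i\EE(\xi_i1)^4\le v$, and
that $\sum_i\EE z_i(f)^2\le v^{3/4}$ for all $f$ in a nonrandom set
$\FF'\subset\FF$. Then $\EE\sup_{\FF'}|Z-\EE Z|^2\le Cv^{1-10\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $\FF'\subset\FF$, put $\hat v=\sum_i(\xi_i1)^2$ and
$\hat s=\sup_{\FF'}\sum_iz_i(f)^2\le\hat v$. When $\hat v>0$, let
$Q=\hat v^{-1}\sum_i(\xi_i1)\xi_i$, a probability measure. By the
Cauchy--Schwarz inequality,
$\sum_i\{z_i(f)-z_i(f')\}^2\le\hat v\,Q(f-f')^2$. The vectors $(z_i(f))_i$,
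$f\in\FF'$, thus lie in a Euclidean ball of radius $\hat s^{1/2}$ and have
entropy at most $C(\hat v^{1/2}/\eps)^\alpha$ at scale $\eps$. Symmetrization
and Dudley's entropy bound for Rademacher sums \citep[Lemma 2.3.6 and
Corollary 2.2.5]{VW96}, followed by H\"older's inequality, give
\begin{align*}
\EE\sup_{\FF'}|Z-\EE Z|^2
&\le C\,\EE\Big\{\hat s^{1/2}+\int_0^{\hat s^{1/2}}
(\hat v^{1/2}/\eps)^{\alpha/2}d\eps\Big\}^2\\
&\le C\,\EE(\hat v^{\alpha/2}\hat s^{1-\alpha/2})
\le Cv^{\alpha/2}(\EE\hat s)^{1-\alpha/2}.
\end{align*}
Since $\EE\hat s\le v$, this proves (a). For (b), apply (a) to $z_i^2$ with
the measures $2(\xi_i1)\xi_i$. This gives
$\EE\hat s\le v^{3/4}+Cv^{1/2}\le Cv^{3/4}$, and
$\alpha/2+\frac34(1-\alpha/2)=1-10\kappa$.
\end{proof}

We will use the lemma conditionally on the covariates, which requires one
observation. Both $t$ and $L$ are coordinates of $X_t$. By uniqueness of
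disintegration, the density relations that define $w$ and $\gamma^x$ therefore
hold between $\nu_{\ell,t}$, $\nu^*_{\ell,t}$ and $\eta^{x,*}_{\ell,t}$ for
almost every $(\ell,t)$. So, almost surely, for all sets $S'$ of subjects and
almost all $t$,
\begin{equation}\label{eq:fibre}
d\nu^*_{S',t}=w\,d\nu_{S',t},\qquad
d\eta^{x,*}_{S',t}=\gamma^x\,d\nu_{S',t}\qquad\text{on }\{w<\infty\}.
\end{equation}

\section{Proof of Proposition \ref{prop:pilot}}

Fix $m\ge m_*$, larger than a constant determined in Step 1. Let $\bar\jmath$
be the first index with $m_{\bar\jmath}<m$, so that $\bar\jmath\le J$. We only
analyze the stages $j<\bar\jmath$. This suffices because $\hat\lambda$ lies in
band $\bar\jmath$ whatever happens later.

\emph{Step 1: the bands are narrow under the observed distribution.} We show
that, with probability at least $1-Cm^{-2\kappa}$, for both values of $x$,
\begin{align}
&\lambda_0^x\in\VV_j\quad\text{and}\quad n\,\nu_{S_j}\omega_j^2\le\tau m_j
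&&(j\le\bar\jmath),\label{eq:inv}\\
&\sup_{f\in\VV_{j+1}}D_j(f)\le Cm_j^{1/2-3\kappa}
&&(j<\bar\jmath),\label{eq:fit}
\end{align}
where $D_j(f)=n\,\nu_{S_j}\{\omega_j(f-\lambda_0^x)^2\}$.

Statement \eqref{eq:inv} holds at $j=0$. For $j<\bar\jmath$, condition on all
$L_i$, on $S_j$, and on $(U_i,O_i)_{i\notin S_j}$. This fixes $\VV_j$ and
$\omega_j$, and we suppose that \eqref{eq:inv} holds at $j$. The subjects in
$S_j$ are conditionally independent. Each falls outside $S_{j+1}$ with
probability $m_j^{-\kappa}$, independently of its data. Write
\[
Z(f)=\mathscr L_j(f)-\mathscr L_j(\lambda_0^x)=\sum_{i\in S_j}z_i(f),
\]
where $z_i$ includes the factor $\1\{i\notin S_{j+1}\}$. With $c_0=b/(2B^2)$
we have $f-\lambda_0^x-\lambda_0^x\log(f/\lambda_0^x)\ge
c_0(f-\lambda_0^x)^2$, and hence
\[
\EE Z(f)\ge c_0m_j^{-\kappa}D_j(f).
\]
The bounds on $z_i$ required in Lemma \ref{lem:max} hold with
\[
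\xi_ig=C\int_0^\tau(\omega_jg)(X_{i,t})\{Y_{i,t}dt+N_i^x(dt)\}.
\]
To check the moment conditions, let $0\le g\le1$ and
$\Xi_t=\int_0^tg(X_s)\{Y_sds+N^x(ds)\}$. For $p=2,4$, the compensator of
$\Xi_t^p$ has density at most $CY_t\{\Xi_{t-}^p+g(X_t)^p\}$. Gronwall's
inequality then gives $\EE[\Xi_\tau^p\mid L=\ell]\le C\nu_\ell g^2$.
Consequently
\[
\sum_i\EE(\xi_i1)^p\le Cm_j\quad(p=2,4),\qquad\sum_i\EE z_i(f)^2\le CD_j(f).
\]
Apply Lemma \ref{lem:max} with $v=Cm_j$, and then Markov's inequality. Except
with probability $Cm_j^{-2\kappa}$,
\[
\sup_\FF|Z-\EE Z|\le m_j^{1/2+\kappa},\qquad
\sup_{D_j(f)<m_j^{3/4}}|Z-\EE Z|\le m_j^{1/2-4\kappa}.
\]

Work on this event. If $D_j(f)\ge m_j^{3/4}$, then
$Z(f)\ge c_0m_j^{3/4-\kappa}-m_j^{1/2+\kappa}>2m_j^{1/2-4\kappa}$, provided
$m$ is large. For every other $f$,
\[
Z(f)\ge c_0m_j^{-\kappa}D_j(f)-m_j^{1/2-4\kappa}.
\]
Since $\lambda_0^x\in\VV_j$ and $Z(\lambda_0^x)=0$, it follows that
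$-m_j^{1/2-4\kappa}\le\inf_{\VV_j}Z\le0$. So $\lambda_0^x\in\VV_{j+1}$. Also,
every $f\in\VV_{j+1}$ has $Z(f)<2m_j^{1/2-4\kappa}$, which gives
\eqref{eq:fit}.

The new band lies within the old one, and clipping is a contraction. Thus
\begin{equation}\label{eq:width}
\omega_{j+1}\le\min\Big\{\omega_j,\
4B^{-2}\sum_{k\le K_j+1}(f_k-\lambda_0^x)^2\Big\}.
\end{equation}
Multiplying the two bounds yields, for $m$ large,
\[
n\,\nu_{S_{j+1}}\omega_{j+1}^2\le C\sum_{k\le K_j+1}D_j(f_k)
\le Cm_j^{1-2\kappa}\le\tau m_{j+1}.
\]
This is \eqref{eq:inv} at $j+1$. By \eqref{eq:sum}, the exceptional
probabilities add up to at most $Cm^{-2\kappa}$. From now on we work on the
event where \eqref{eq:inv} and \eqref{eq:fit} hold.

\emph{Step 2: the truth stays close to the bands.} Define
\[
R=\nu_{S_0}^*(w>W_n)+\big\{n^{-1}\nu_{S_0}(w^2\1\{w\le W_n\})\big\}^{1/2}.
\]
Lemma \ref{lem:rate} and Jensen's inequality give $\EE R\le2r_n$. By
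\eqref{eq:fibre}, the Cauchy--Schwarz inequality and \eqref{eq:inv},
\begin{equation}\label{eq:starwidth}
\nu_{S_j}^*\omega_j\le R\{1+(n\,\nu_{S_j}\omega_j^2)^{1/2}\}\le CR\,m_j^{1/2}
\qquad(j\le\bar\jmath).
\end{equation}
Let $e_j^2=\nu_{S_j}^*|\lambda_0-[\lambda_0]_j|^2$, with each component
clipped to its own band, so that $e_0=0$. Fix $j<\bar\jmath$. By
\eqref{eq:starwidth} and the triangle inequality,
\begin{equation}\label{eq:work}
\nu_{S_j}^*|\lo_j-\lambda_0|^2\le C(e_j^2+R)m_j^{1/2}.
\end{equation}
Lemma \ref{lem:pert}(c) with $T=2$ then gives
$\tilde\nu_j\omega_j\le C(e_j^2+R)m_j^{1/2}$.

Put $g=([\lambda_0^x]_j-[\lambda_0^x]_{j+1})^2/B^2$. Because the bands are
nested, $B^2g$ is the squared distance from $[\lambda_0^x]_j$ to band $j+1$.
As $\lambda_0^x\in\VV_{j+1}$, each choice in the construction of this band
satisfies
\[
d_k(f_{k+1})\ge\tfrac12d_k(\lambda_0^x)\ge\tfrac12B^2\tilde\nu_jg .
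\]
Extending an interval to a point at distance $s$ increases its squared length
by at least $s^2$. Therefore
$\sum_{k\le K_j}d_k(f_{k+1})\le B^2\tilde\nu_j\omega_{j+1}\le
B^2\tilde\nu_j\omega_j$, and
\[
\tilde\nu_jg\le2K_j^{-1}\tilde\nu_j\omega_j\le C(e_j^2+R)m_j^{-\kappa}.
\]
We return to the true intensities by Lemma \ref{lem:pert}(c), now with
$T=2m_j^{\kappa/2}$ and $p=2/\kappa$. In view of \eqref{eq:work},
\[
\nu_{S_j}^*g\le C(e_j^2+R)(m_j^{-\kappa/2}+m_j^{-1/2}).
\]
Since $\nu^*_{S_{j+1}}\le\nu^*_{S_j}$, the triangle inequality gives
$e_{j+1}\le e_j+C(e_j+R^{1/2})m_j^{-\kappa/4}$. Iterating and using
\eqref{eq:sum}, we obtain
$e_{\bar\jmath}+R^{1/2}\le R^{1/2}\exp(Cm^{-\kappa/4})$, so that
$e_{\bar\jmath}^2\le CRm^{-\kappa/2}$.

\emph{Step 3: conclusion.} As $\hat\lambda$ lies in band $\bar\jmath$ and
$S\subset S_{\bar\jmath}$,
\begin{equation}\label{eq:final}
\Delta^2\le CRm^{-\kappa/2}
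+C\sum_x\nu^*_{S_{\bar\jmath}}\omega^x_{\bar\jmath}.
\end{equation}
By \eqref{eq:starwidth} this is at most $CRm^{1/2}$, also when
$\bar\jmath=0$. Choosing $m$ large and applying Markov's inequality to $R$
proves the first claim.

Now suppose that $\nu^*w<\infty$ and $n\ge m$, so that $\bar\jmath\ge1$. Since
$m_{\bar\jmath-1}<m^{1/(1-\kappa)}$, band $\bar\jmath$ is built from at most
$C_m$ functions. They all belong to $\VV_1$, and $\omega_0$ is a positive
constant. So \eqref{eq:fit} at $j=0$ and \eqref{eq:width} give
$\nu_{S_0}\omega_{\bar\jmath}\le C_mn^{-1/2-3\kappa}$. For any fixed $W$,
splitting at $\{w\le W\}$ and using \eqref{eq:inv} yields
\[
\sqrt n\,\nu^*_{S_{\bar\jmath}}\omega_{\bar\jmath}
\le C_mWn^{-3\kappa}+\big\{\tau m\,\nu_{S_0}(w^2\1\{w>W\})\big\}^{1/2}.
\]
The last term has expectation at most
$\{\tau m\,\nu(w^2\1\{w>W\})\}^{1/2}$, and
$\sqrt n\,\EE R\le2(\nu w^2)^{1/2}$. In \eqref{eq:final}, let $n\to\infty$,
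then $W\to\infty$, and then $m\to\infty$. This shows that
$\sqrt n\,\Delta^2\to0$ in probability. \qed

\section{Proof of Theorem \ref{thm:main}}

The two runs have the same distribution, so we analyze the first. For
processes $u=(u_i)_{i\in S}$ put
\[
\langle u,u'\rangle_n=\frac1n\sum_{i\in S}\int_0^\tau Y_{i,t}u_i(t)u_i'(t)dt,
\qquad\mathbb M^x(u)=\frac1n\sum_{i\in S}\int_0^\tau u_i(t)M_i^x(dt),
\]
and let $\|\cdot\|_n$ be the associated seminorm. We identify a function $g$
on $\mathcal X$ with the process $(Y_{i,t}g(X_{i,t}))_{i\in S}$, and write
$I^x(u)=\int_0^\tau I_t^x(u(t))dt$. For predictable $u$, the predictable
variation of $\mathbb M^x(u)$ is at most $B\|u\|_n^2/n$. Stopping when it
reaches $Bv/n$ gives
\begin{equation}\label{eq:leng}
\Pr\{|\mathbb M^x(u)|>s,\ \|u\|_n^2\le v\}\le Bv/(ns^2).
\end{equation}
In Steps 1--3, every $O_P$ bound is uniform in $n$ and $P_0$, in the sense of
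part (i).

\emph{Step 1: expansion.} Substitute
$N_i^x(dt)=M_i^x(dt)+Y_{i,t}\lambda_0^x(X_{i,t})dt$ in $\hat\psi_S$. Taking
$f=\lambda_0^x$ in \eqref{eq:imb} shows that, for every $u$,
\[
|\langle u,\lambda_0^x-\hat\lambda^x\rangle_n
-\hat\eta^x(\lambda_0^x-\hat\lambda^x)|
\le I^x(u)+\hat\nu(\lambda_0^x-\hat\lambda^x)^2 .
\]
Together with Lemma \ref{lem:pert}(c) and (e), this gives
\begin{equation}\label{eq:exp}
\Big|\hat\psi_S-\frac1n\sum_{i\in S}\psi^{\lambda_0}(L_i)
-\sum_x\mathbb M^x(u^{x,\hat r})\Big|
\le\sum_xI^x(u^{x,\hat r})+C\Delta^2 .
\end{equation}

\emph{Step 2: imbalance of the true weights.} Let
$\gamma_W^x=\gamma^x\1\{w\le W\}$. When $\nu^*w<\infty$ we also allow
$W=\infty$, meaning $\gamma^x$ itself. Define
\[
\mathbb Z_t(f)=\frac1n\sum_{i\in S}Y_{i,t}(\gamma_W^x\delta_f)(X_{i,t})
-\nu_{S,t}(\gamma_W^x\delta_f).
\]
Given $\mathcal G$, this is a centered sum of independent terms. Lemma
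\ref{lem:max}(a), with $\xi_i$ a point mass at $X_{i,t}$ of size
$CY_{i,t}|\gamma_W^x(X_{i,t})|$, and Jensen's inequality give
\begin{equation}\label{eq:Z}
\EE\int_0^\tau\sup_\FF|\mathbb Z_t|\,dt
\le C\{n^{-1}\nu(w^2\1\{w\le W\})\}^{1/2}.
\end{equation}
By \eqref{eq:fibre}, the centering term differs from
$\eta_{S,t}^{x,*}\delta_f$ by at most $C\nu_{S,t}^*(w>W)$.

Write $s_t(f)^2=\nu_{S,t}^*\delta_f^2$. Lemma \ref{lem:pert}(b) and the
Cauchy--Schwarz inequality yield
\[
|\hat\eta_t^x\delta_f-\eta_{S,t}^{x,*}\delta_f|
+|\hat\nu_t\delta_f^2-s_t(f)^2|\le\zeta_t\,s_t(f),
\]
where $\zeta_t=C\Delta+\{\EE_S^*[Y_t(h_t^{x,\hat\lambda}
-h_t^{x,\lambda_0})^2]\}^{1/2}$. By Lemma \ref{lem:pert}(d),
$\int\zeta_t^2dt\le C\Delta^2$. Using $\zeta s-s^2\le\zeta^2/2-s^2/2$ in
\eqref{eq:imb}, we obtain
\begin{equation}\label{eq:oracle}
I^x(\gamma_W^x)\le C\Delta^2+C\nu_S^*(w>W)
+\int_0^\tau\sup_{f\in\FF}\{|\mathbb Z_t(f)|-\tfrac12s_t(f)^2\}_+\,dt .
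\end{equation}

\emph{Step 3: proof of (i).} Take $W=W_n$. Lemma \ref{lem:rate}, Proposition
\ref{prop:pilot}, \eqref{eq:Z} and \eqref{eq:oracle} give
$I^x(\gamma_W^x)=O_P(r_n)$ and $\|\gamma_W^x\|_n^2=O_P(nr_n^2)$. Since
$u^{x,r}$ is a minimizer, simultaneously for all $r$,
\[
\Gamma(r)\le\sum_x\{I^x(\gamma_W^x)+\|\gamma_W^x\|_n^2/(nr)\}
=O_P(r_n)+O_P(r_n^2)/r .
\]
As $n^{-1/2}\le Cr_n$, it follows that $\hat r=O_P(r_n)$. The definition of
$\hat r$ gives $\sum_xI^x(u^{x,\hat r})\le\hat r$ and
$\|u^{x,\hat r}\|_n^2\le n\hat r^2$. Apply \eqref{eq:leng} at each grid point
$r\le\bar r$ and sum the resulting geometric series. For any nonrandom
$\bar r$ and $s$,
\[
\Pr\{|\mathbb M^x(u^{x,\hat r})|>s,\ \hat r\le\bar r\}\le2B\bar r^2/s^2 .
\]
So $\mathbb M^x(u^{x,\hat r})=O_P(r_n)$. Add \eqref{eq:exp} over the two runs,
and use $n^{-1}\sum_{i\le n}\psi^{\lambda_0}(L_i)-\Psi(P_0)=O_P(n^{-1/2})$.
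This proves (i).

\emph{Step 4: a sharper bound on the imbalance.} From now on assume the
conditions of (ii). We show that
\begin{equation}\label{eq:small}
I^x(\gamma^x)=o_P(n^{-1/2}).
\end{equation}
Use \eqref{eq:oracle} without truncation. The first term is $o_P(n^{-1/2})$ by
Proposition \ref{prop:pilot}, and the second vanishes. In the third, split
$\gamma^x$ at $\{w\le W\}$ for a fixed $W$. As in \eqref{eq:Z}, the part with
$w>W$ contributes at most $C\{n^{-1}\nu(w^2\1\{w>W\})\}^{1/2}$ in expectation.

Let $\mathbb Z_t$ now denote the part with $w\le W$, whose summands are
bounded. On $\{f:s_t(f)^2<n^{-1/4}\}$ we have
$n\,\nu_{S,t}(\gamma^x_W\delta_f)^2\le CWn^{3/4}$. Lemma \ref{lem:max}(b) with
$v=C_Wn$ bounds the conditional expectation of $\sup|\mathbb Z_t|$ over this
set by $C_Wn^{-1/2-5\kappa}$. For the remaining $f$,
\[
\{|\mathbb Z_t(f)|-\tfrac12s_t(f)^2\}_+\le2n^{1/4}\sup_\FF|\mathbb Z_t|^2,
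\]
which has conditional expectation at most $C_Wn^{-3/4}$ by Lemma
\ref{lem:max}(a). Letting $n\to\infty$ and then $W\to\infty$ proves
\eqref{eq:small}.

\emph{Step 5: convergence of the weights.} This step is a continuous-time
analogue of the consistency of the weights in \citet[Theorem 1]{HW21}. Fix
$k$, and put $r=2^kn^{-1/2}$ and $u=u^{x,r}$. Optimality of $u$ and
\eqref{eq:small} give
\begin{equation}\label{eq:opt}
2^k\sqrt n\,I^x(u)+\|u\|_n^2\le\|\gamma^x\|_n^2+o_P(1).
\end{equation}
In particular $\|u\|_n=O_P(1)$ and $I^x(u)=o_P(1)$. Let $g\in\mathcal T$ and
let $\eps>0$ be small. Evaluate \eqref{eq:imb} at $f=\lambda_0^x(1+\eps g)$
and at $f=\lambda_0^x$, for each of the weights $u$ and $\gamma^x$, and
subtract. The terms with $\hat\eta^x$ cancel, leaving
\[
\eps\,|\langle u-\gamma^x,\lambda_0^xg\rangle_n|
\le2I^x(u)+2I^x(\gamma^x)+C\Delta^2+C_g\eps^2 .
\]
Letting $n\to\infty$ and then $\eps\to0$ shows that
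$\langle u-\gamma^x,\lambda_0^xg\rangle_n=o_P(1)$. By Assumption \ref{as:int},
the bound $\EE\|\gamma^x-\lambda_0^xg\|_n^2\le\nu(\gamma^x-\lambda_0^xg)^2$
can be made arbitrarily small. Hence
$\langle u-\gamma^x,\gamma^x\rangle_n=o_P(1)$. Expanding $\|u\|_n^2$ around
$\gamma^x$ in \eqref{eq:opt} now gives
\[
\sqrt n\,I^x(u)+\|u-\gamma^x\|_n^2=o_P(1).
\]
By \eqref{eq:leng}, $\mathbb M^x(u-\gamma^x)=o_P(n^{-1/2})$. Moreover,
\begin{equation}\label{eq:var}
\frac1n\sum_{i\in S}\int_0^\tau\{u_i(t)-\gamma^x(X_{i,t})\}^2N_i^x(dt)=o_P(1)
\end{equation}
by the same stopping argument, since the compensator of the left side is at
most $B\|u-\gamma^x\|_n^2$.

\emph{Step 6: proof of (ii).} Step 3 gives $\sqrt n\,\hat r=O_P(1)$. Up to an
event of arbitrarily small probability, $\hat r$ is therefore one of a fixed
finite number of grid points, and the conclusions of Step 5 hold at
$r=\hat r$. Then \eqref{eq:exp} and Proposition \ref{prop:pilot} yield
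\[
\hat\psi_S=\frac1n\sum_{i\in S}\{\Psi(P_0)+\phi(O_i)\}+o_P(n^{-1/2}).
\]
Adding the two runs gives asymptotic linearity.

For the variance, Lemma \ref{lem:pert}(a) gives
$n^{-1}\sum_{i\in S}(\psi^{\hat\lambda}-\psi^{\lambda_0})^2(L_i)\le
C\Delta^2$. With \eqref{eq:var}, the consistency of $\hat\psi_n$ and the law
of large numbers, it follows that $\hat\sigma_n^2$ converges in probability to
\[
\operatorname{Var}\psi^{\lambda_0}(L)+\sum_x\nu\{\lambda_0^x(\gamma^x)^2\}
=P_0\phi^2 .
\]
An estimator that is asymptotically linear with the efficient influence curve
is regular and efficient, so Proposition \ref{prop:eic} completes the proof.
\qed

\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:eic}}

Suppose that $P'$ differs from $P_0$ only in having intensities
$\lambda':\mathcal X\to[b,B]^2$. The factors for $\mu_0$ and $G_0$ cancel from
the likelihood ratio, so
\[
\mathrm{KL}(P_0,P')=\sum_x\nu\Big\{\lambda_0^x
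\log\frac{\lambda_0^x}{\lambda'^x}-\lambda_0^x+\lambda'^x\Big\}
\le b^{-1}\nu|\lambda'-\lambda_0|^2 .
\]
If $n\,\nu|\lambda'-\lambda_0|^2\le b/2$, Pinsker's inequality bounds the
total variation distance between the two $n$-fold products by $1/2$. For every
estimator we then have
\begin{equation}\label{eq:two}
\max_{P\in\{P_0,P'\}}P^n\big\{|\tilde\psi_n-\Psi(P)|
\ge\tfrac12|\Psi(P')-\Psi(P_0)|\big\}\ge\tfrac14,
\end{equation}
because the complements of the two events are disjoint.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We have $n\,\nu|\lambda'-\lambda_0|^2\le2c^2\le b/2$. Lemma \ref{lem:pert}(a),
applied with the expectation taken under $\lambda_0$, and \eqref{eq:h} give
\[
\Psi(P')-\Psi(P_0)=c\,\EE^*\int_0^\tau
Y_t(h_t^{y,\lambda'}-h_t^{d,\lambda'})g(X_t)dt\ge c\,\nu^*g .
\]
Now apply \eqref{eq:two} and Lemma \ref{lem:rate}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eic}]
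The submodel indexed by $(k,g^y,g^d)$ has score
$k(L)+\sum_x\int g^x(X_t)M^x(dt)$. By Lemma \ref{lem:pert}(a) and (e), the
derivative of $\Psi$ along it is
\begin{equation}\label{eq:der}
\mu_0(k\psi^{\lambda_0})+\sum_x\eta^{x,*}(\lambda_0^xg^x).
\end{equation}

Suppose that $\nu^*w<\infty$. Then $\gamma^x\in L_2(\nu)$ and
$d\eta^{x,*}=\gamma^xd\nu$, so \eqref{eq:der} is the covariance of the score
with $\phi$. By Assumption \ref{as:int}, $\phi$ lies in the closure of these
scores. Scores for $G$ are orthogonal to them, by the factorization of the
likelihood, and $\Psi$ does not depend on $G$. Hence $\phi$ is the efficient
influence curve. Its variance is positive because $\gamma^y-\gamma^d\ge w$.

Suppose that $\nu^*w=\infty$. The conclusion is an instance of the principle
that regularity requires a bounded derivative \citep{vdV91}, and we give a
direct argument. Fix $K>0$. A suitable multiple of $\1\{w=\infty\}$, or of
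$\min(w,W)$ with $W$ large, is a bounded $g\ge0$ with $\nu g^2\le b/8$ and
$\nu^*g>3K$. By \eqref{eq:h}, $\eta^{y,*}g-\eta^{d,*}g>3K$. Approximate
$g/\lambda_0^y$ and $-g/\lambda_0^d$ in $L_2(\nu+\nu^*)$ by
$g^y,g^d\in\mathcal T$, closely enough that
\[
\sum_x\nu(\lambda_0^xg^x)^2\le b/2,\qquad
\sum_x\eta^{x,*}(\lambda_0^xg^x)>2K .
\]
Let $P_n$ be the member of this submodel with $k=0$ and $\eps=n^{-1/2}$. By
\eqref{eq:two}, for all large $n$, any estimator has
$\sqrt n|\tilde\psi_n-\Psi(P)|\ge K$ with probability at least $1/4$ under
$P=P_0$ or under $P=P_n$. A regular estimator has the same limit distribution
under both, and this distribution does not depend on $K$. Taking $K$ large
gives a contradiction.
\end{proof}

\end{document}
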